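# A short proof of the exit time formula for projected SGD on quadratic networks with a fixed second layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arnaboldi, Krzakala, Loureiro and Stephan computed the time that a quadratic two-layer network needs to leave the initial plateau of phase retrieval. They did so by linearizing the high-dimensional limit of projected one-pass SGD, with the second layer fixed. They deduced that width saves at most a factor $(12+\Delta)/(2+\Delta)$ in samples as the dimension grows, where $\Delta$ is the variance of the label noise. We give a short proof of their formulas for every width. On the sphere the residual is a traceless quadratic form plus noise, so one Gaussian identity replaces the sixth-moment calculation.

We also justify the linearization, without using any ODE or SDE limit theorem. Fix the width, a learning rate in a range containing theirs, and a small risk threshold $T$. With probability tending to one, the formula gives the exit time of the nonlinear ODE up to $O(\sqrt T)$. The same holds for SGD once the initial overlap is replaced by an effective one, whose limiting variance is larger by an explicit factor.

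## 1 Introduction

This paper concerns learning the phase retrieval target

$$y=(w_\star^\top x)^2+\sqrt\Delta\,z,\qquad x\sim\mathcal N(0,I_d/d),\quad z\sim\mathcal N(0,1),\quad |w_\star|=\sqrt d,$$

with $x$ and $z$ independent, by the network $f(x)=\frac1p\sum_{j=1}^p(w_j^\top x)^2$. The weights start independent and uniform on the sphere of radius $\sqrt d$. Each step uses a fresh sample, the loss $\ell=\frac12(f(x)-y)^2$ and a learning rate $\gamma>0$:

$$w_j\leftarrow\sqrt d\,\frac{w_j-\gamma\nabla_{w_j}\ell}{|w_j-\gamma\nabla_{w_j}\ell|}.\tag{1}$$

At first the weights are almost orthogonal to $w_\star$, and the risk stays on a long plateau. Leaving it is called *escaping mediocrity* in [1]. Two kinds of results are available.

- For a single neuron and closely related algorithms, rigorous bounds place the escape at about $d\log d$ samples, up to constant or logarithmic factors [2, 3].
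- For any width $p$, Arnaboldi, Krzakala, Loureiro and Stephan [1, Section 4] give explicit *annealed* and *quenched* exit times. They conclude that overparameterization gains only a constant factor.

The second item is the main result of [1]. Its derivation, in Appendices A–C there, expands fourth and sixth Gaussian moments entry by entry, assembles a matrix ODE, projects it on the sphere and linearizes it. The link with SGD rests on simulations and on a limit theorem for bounded time intervals, although the exit occurs at a time of order $\log d$.

We use the notation

$$\eta=\frac\gamma p,\qquad h=\frac\eta d,\qquad K_p=2+\Delta+\frac2p+\frac8{p^2},\qquad \omega=4-2\eta K_p,\qquad \omega_Q=\frac8p\Big(1-\frac{8\eta}p\Big).$$

Step $\nu$ of SGD corresponds to time $t=\nu h$. We call $\gamma$ *admissible* if $\omega>0$ and, when $p\ge2$, also $\omega+\omega_Q>0$. This includes the range $\omega,\omega_Q>0$ assumed in [1, Appendix C]. Throughout, $d>p+1$. Constants, including those in $O(\cdot)$, depend only on $p,\gamma,\Delta$ unless indicated.

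**Summary of results —**

- We prove the exit time formulas of [1] and the gain $(12+\Delta)/(2+\Delta)$, for every width and admissible rate (Theorems 1 and 3(i)). As in [1], these are statements about the linearized dynamics. The proof is contained in Sections 2, 3.1 and 4, and needs no appendix.
- For fixed width, admissible rate and small fixed threshold $T$, we determine the exit times of the nonlinear ODE and of SGD up to $O(\sqrt T)$, with probability tending to one (Theorem 2). This step is not proved in [1]. Under these assumptions the constant in front of $d\log d$ is exact for algorithm (1), and the SGD noise changes only the next order.

**Further related work —** The description of online learning by overlaps goes back to Saad and Solla [4]. See [5] for a convergence theorem, and [6, 7] for diffusive limits near fixed points. Writing a quadratic network as a symmetric matrix is standard, see for example [8], and the Gaussian identity we use is the second-order Stein formula. Bocchi et al. [9] extend the linearized analysis of [1] to several teacher neurons and unconstrained norms. Ben Arous et al. [10] prove scaling laws for quadratic networks under a different algorithm, which keeps the neurons orthonormal.

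The idea behind Theorem 2 is classical: near an unstable point, small noise acts as a random initial condition. For diffusions it underlies the work of Kifer [11] and Bakhtin [12]. It appears in [13] for population processes and in [14] for online PCA. Our Lemma 3 is a pathwise version of the variation-of-constants estimate in [12], where the noise is additive and the leading eigenvalue is simple. The closest high-dimensional result we know is due to Dey [15]. He unrolls the scalar overlap recursion of Oja's algorithm and finds a Gaussian variable made of the initialization and the accumulated noise. No result of these papers is used below.

## 2 One step of SGD in high dimensions

**Sufficient statistics —** Put $u_0=w_\star/\sqrt d$, $u_j=w_j/\sqrt d$, $g=\sqrt d\,x\sim\mathcal N(0,I_d)$ and $\lambda_a=u_a^\top g$. Indices $a,b$ run over $0,\dots,p$, and $j,l$ over $1,\dots,p$. The Gram matrix $\Omega_{ab}=u_a^\top u_b$ has unit diagonal. We collect its other entries in the vector

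$$X=(m,q),\qquad m=(\Omega_{0j})_j,\qquad q=(\Omega_{jl})_{j<l}.$$

For $p=1$ there is no $q$.

**A traceless residual —** Let $s_0=-1$ and $s_j=1/p$. The residual is

$$\mathcal E=f(x)-y=g^\top Ag-\sqrt\Delta\,z,\qquad A=\sum_a s_a u_au_a^\top .$$

Since the $u_a$ are unit vectors, $\operatorname{Tr}A=\sum_as_a=0$. This is what makes the calculation short.

**Lemma 1.** *We have $\mathbb E\,\mathcal E^2=2\operatorname{Tr}A^2+\Delta$, and*

$$\mathbb E[\mathcal E\,gg^\top]=2A,\qquad \mathbb E[\mathcal E^2gg^\top]=(2\operatorname{Tr}A^2+\Delta)I+8A^2 .$$

*Proof.* For a polynomial $\phi(g,z)$, two integrations by parts give $\mathbb E[\phi\,gg^\top]=\mathbb E[\phi]I+\mathbb E[\nabla_g^2\phi]$. Apply this to $\mathcal E$ and $\mathcal E^2$, using

$$\mathbb E\,\mathcal E=\operatorname{Tr}A=0,\qquad \nabla_g^2\mathcal E=2A,\qquad \nabla_g^2\mathcal E^2=8Agg^\top A+4\mathcal EA.$$

Finally, $\mathbb E\,\mathcal E^2=\operatorname{Tr}\big(A\,\mathbb E[\mathcal Egg^\top]\big)+\Delta$. ∎

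In particular, the excess population risk $R=\mathbb E\,\ell-\Delta/2$ is

$$R(X)=\operatorname{Tr}A^2=\sum_{a,b}s_as_b\Omega_{ab}^2=1+\frac1p-\frac2p|m|^2+\frac2{p^2}|q|^2.\tag{2}$$

**The drift on the sphere —** The next lemma describes one step of (1).

**Lemma 2.** *There is a polynomial vector field $F$, independent of $d$, such that one step $X\mapsto X'$ satisfies*

$$X'=X+hF(X)+\xi+O(h^2),\qquad \mathbb E\,\xi=0,\qquad\mathbb E|\xi|^3\le Ch^3,$$

*conditionally on the current weights and uniformly in them. Moreover,*

$$F(X)=LX+O(|X|^2),\qquad L(m,q)=(\omega m,-\omega_Qq).\tag{3}$$

*Proof.* Before normalization, $u_j$ moves to $u_j-2h\mathcal E\lambda_jg$. So $\Omega$ moves to $\Omega+D$, where $D_{00}=0$ and

$$D_{0j}=-2h\mathcal E\lambda_0\lambda_j,\qquad D_{jl}=\big(-4h\mathcal E+4h^2|g|^2\mathcal E^2\big)\lambda_j\lambda_l .$$

The variable $h|g|^2=\eta|g|^2/d$ has bounded moments, so $\mathbb E|D|^k\le C_kh^k$ for every $k$. After normalization,

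$$\Omega'_{ab}=\frac{\Omega_{ab}+D_{ab}}{\sqrt{(1+D_{aa})(1+D_{bb})}}=\Omega_{ab}+D_{ab}-\tfrac12\Omega_{ab}(D_{aa}+D_{bb})+O(|D|^2).\tag{4}$$

For $|D|\le\frac12$ this is Taylor's formula. For $|D|>\frac12$ it holds because $|\Omega'_{ab}|\le1$. The moment bound for $\xi=X'-\mathbb EX'$ follows.

The variables $\mathcal E$ and $\lambda_a$ involve only $p+1$ coordinates of $g$ in a suitable orthonormal basis. Hence replacing $|g|^2$ by $d$ changes $\mathbb ED_{jl}$ by $O(h^2)$. Lemma 1 then gives $\mathbb ED=h\Gamma+O(h^2)$, with $\Gamma_{00}=0$ and

$$\Gamma_{0j}=-4u_0^\top Au_j,\qquad \Gamma_{jl}=u_j^\top\big[-8A+4\eta(2R+\Delta)I+32\eta A^2\big]u_l .$$

By (4), the drift is $F_{ab}=\Gamma_{ab}-\frac12\Omega_{ab}(\Gamma_{aa}+\Gamma_{bb})$.

Write $S=\operatorname{diag}(s_a)$ and $\Omega=I+H$. The matrices with entries $u_a^\top Au_b$ and $u_a^\top A^2u_b$ are the polynomials

$$\Omega S\Omega=S+HS+SH+O(|X|^2),\qquad \Omega S\Omega S\Omega=S^2+HS^2+SHS+S^2H+O(|X|^2).$$

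Together with (2), this gives, for $j\ne l$ and up to $O(|X|^2)$,

$$\Gamma_{0j}=\Big(4-\frac4p\Big)m_j,\qquad\Gamma_{jj}=-\frac8p+4\eta K_p,\qquad\Gamma_{jl}=\Big(-\frac{16}p+4\eta K_p+\frac{64\eta}{p^2}\Big)\Omega_{jl}.$$

Substituting in $F$ gives (3). ∎

The equation $\dot X=F(X)$ is the spherical ODE of [1], where $\Gamma_{0j}$ and $\Gamma_{jl}$ are called $\Psi_j$ and $\Phi_{jl}$. Overlaps lie in $[-1,1]$, so we may modify $F$ outside that cube to make it bounded and Lipschitz. Then (3) holds everywhere.

## 3 Escaping mediocrity at any width

Fix a threshold $T\in(0,1)$. The *exit time* of a path $X(t)$ is

$$t_{\rm ext}=\inf\{t\ge0:\ R(X(t))\le(1-T)R(X(0))\}.$$

The random initialization enters through $\mu_0=d|m(0)|^2$ and $\tau_0=2d|q(0)|^2$. Each initial overlap has second moment $1/d$, so $\mathbb E\mu_0=p$ and $\mathbb E\tau_0=p(p-1)$. As $d\to\infty$, the vector $\sqrt d\,m(0)$ converges in law to $\mathcal N(0,I_p)$.

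### 3.1 Exit time from the linearized drift

Under the linear flow $\dot X=LX$, the overlap $m$ grows like $e^{\omega t}$ and dominates $q$. Following [1], we drop $q(t)$ and let $t_{\rm lin}$ be the first $t\ge0$ with

$$R\big(e^{\omega t}m(0),0\big)\le(1-T)R(X(0)).\tag{5}$$

The *quenched* time is $t^{\rm qnc}=\mathbb E\,t_{\rm lin}$. The *annealed* time $t^{\rm anl}$ solves (5) with equality, after $\mu_0$ and $\tau_0$ are replaced by their means.

**Theorem 1** (the formulas of [1]). *For every $p\ge1$, $\Delta\ge0$, $T\in(0,1)$ and admissible $\gamma$,*

$$t^{\rm anl}=\frac1{2\omega}\log\frac{(p+1)(Td+1-T)}{2p},\qquad t^{\rm qnc}=\frac1{2\omega}\,\mathbb E\log_+\frac{Tp(p+1)d+(1-T)(2p\mu_0-\tau_0)}{2p\mu_0},$$

*where $2\omega=8\big[1-\frac\gamma p\big(1+\frac1p+\frac4{p^2}+\frac\Delta2\big)\big]$ and $\log_+x=\log\max(x,1)$.*

*Proof.* Insert (2) in (5) and multiply by $p^2d$. The condition becomes

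$$2p\mu_0\,e^{2\omega t}\ge Tp(p+1)d+(1-T)(2p\mu_0-\tau_0).\tag{6}$$

Solving for $t$ and averaging gives $t^{\rm qnc}$. Setting $\mu_0=p$ and $\tau_0=p(p-1)$ gives $t^{\rm anl}$. ∎

The quenched formula is written with $\log$ in [1]. The two integrands differ only where that logarithm is negative or undefined, an event whose probability vanishes as $d\to\infty$.

### 3.2 What do the nonlinearity and the noise change?

We now consider two paths from the random initialization. One is the solution of $\dot X=F(X)$. The other is the SGD path $X(t)=X^{\lfloor t/h\rfloor}$, where $X^\nu$ is the state after $\nu$ steps.

**Theorem 2.** *Fix $p\ge1$, $\Delta\ge0$ and an admissible $\gamma$. There are $T_0,C>0$ such that, for each fixed $T\in(0,T_0]$ and for either path, with probability tending to one as $d\to\infty$,*

$$\Big|\,t_{\rm ext}-\frac1{2\omega}\log\frac{T(p+1)d}{2\mu}\,\Big|\le C\sqrt T.\tag{7}$$

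*For the ODE, $\mu=\mu_0$, which converges in law to $\chi^2_p$. For SGD, $\mu$ is a random variable that converges in law to $(1+\kappa)\chi_p^2$, where*

$$\kappa=\frac{2\eta}\omega\Big(K_p+8-\frac8p\Big).$$

The proof is in Appendices A and B. We note three consequences, under the same assumptions.

- Since $\mu_0$ and $\tau_0$ are tight, (6) shows that $t_{\rm lin}-\frac1{2\omega}\log\frac{T(p+1)d}{2\mu_0}\to0$ in probability. So the nonlinear ODE exits at $t_{\rm lin}+O(\sqrt T)$ with probability tending to one.
- The noise has no effect at order $\log d$, as [1] concludes from simulations. At constant order it does help: up to $O(\sqrt T)$, it shifts the law of the exit time earlier by $\log(1+\kappa)/(2\omega)$. This shift vanishes as $\gamma\to0$.
- After discarding an event of vanishing probability, the mean exit time is $t^{\rm qnc}+O(\sqrt T)$ for the ODE, and $t^{\rm qnc}-\log(1+\kappa)/(2\omega)+O(\sqrt T)$ for SGD. This is proved in Appendix C. We make no claim about the discarded runs.

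## 4 What width can buy

An exit time $t$ corresponds to $n=t/h=dt/\eta$ samples. To compare widths, we choose the best learning rate for each.

**Theorem 3.** *(i) (The gain found in [1].) Let $T\in(0,1)$ and $Td\ge2$. Among admissible rates, both $t^{\rm anl}/h$ and $t^{\rm qnc}/h$ are minimized at $\gamma_{\rm opt}=p/K_p$, where $\omega=2$. The annealed minimum*

$$n_{\min}(p,d)=\frac{K_p}4\,d\,\log\frac{(p+1)(Td+1-T)}{2p}$$

*decreases in $p$, and*

$$\lim_{d\to\infty}\frac{n_{\min}(1,d)}{\lim_{p\to\infty}n_{\min}(p,d)}=\frac{12+\Delta}{2+\Delta}.$$

*(ii) Under the assumptions of Theorem 2, the number $n_{\rm ext}$ of samples that SGD uses to exit satisfies*

$$\frac{n_{\rm ext}}{d\log d}\longrightarrow\frac1{2\omega\eta}\ge\frac{K_p}4$$

*in probability, with equality at $\gamma_{\rm opt}$.*

*Proof.* By Theorem 1, both sample counts depend on $\gamma$ only through the factor $1/(2\omega\eta)$. Now

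$$2\omega\eta=\frac4{K_p}\big[1-(1-\eta K_p)^2\big]$$

is largest at $\eta=1/K_p$. This rate is admissible: it has $\omega=2$, and $\omega_Q>0$ because $pK_p\ge2p+2+8/p\ge10$. Both $K_p$ and the logarithm in $n_{\min}$ are positive and decreasing in $p$. Since $K_1=12+\Delta$ and $K_p\to2+\Delta$, part (i) follows. For (ii), divide (7) by $\eta\log d$ and use that $\log\mu$ is tight. ∎

So at every fixed width, the best constant over admissible rates lies between $(2+\Delta)/4$ and $(12+\Delta)/4$.

## 5 Conclusion

The exit time formulas of [1] depend on the dynamics through a single growth rate, and the identity $\operatorname{Tr}A=0$ gives this rate in a few lines. For fixed width, admissible learning rate and small threshold, variation of constants carries the result over to SGD. We have not treated a trained second layer, which [1] studies numerically, or SGD at widths that grow with $d$.

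## Appendix A. Exit time of the nonlinear dynamics

By admissibility, we can fix $\beta\in(\omega/2,\omega)$, with $\beta>-\omega_Q$ if $p\ge2$. For a right-continuous, locally bounded path $X$, define

$$N(t)=X(t)-\int_0^tF(X(s))\,ds,\qquad \varepsilon=\sup_{t\ge0}e^{-\beta t}|N(t)|,\qquad Y=\omega\int_0^\infty e^{-\omega s}N_m(s)\,ds.$$

The subscript $m$ denotes the $m$-component. The vector $Y$ is the effective initial overlap.

**Lemma 3.** *There are constants $C_1,C_2>0$ with the following property. Suppose $0<\varepsilon<\infty$, and put $\delta(t)=C_1\varepsilon e^{\beta t}$ and $b(t)=|Y|e^{\omega t}+\delta(t)$. Whenever $b(t)<1/C_2$,*

$$\big|X(t)-(e^{\omega t}Y,0)\big|\le\delta(t)+C_2b(t)^2.\tag{8}$$

*Proof.* Let $r=F(X)-LX$, so that $|r|\le C|X|^2$ by (3). The Lipschitz function $Z=X-N$ satisfies $Z(0)=0$ and $\dot Z=LZ+LN+r$ almost everywhere. Therefore

$$X(t)=N(t)+\int_0^te^{L(t-s)}LN(s)\,ds+\int_0^te^{L(t-s)}r(s)\,ds.$$

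The $m$-component of the first integral is

$$e^{\omega t}Y-\omega\int_t^\infty e^{\omega(t-s)}N_m(s)\,ds=e^{\omega t}Y+O(\varepsilon e^{\beta t}),$$

because $\beta<\omega$. Its $q$-component is $O(\varepsilon e^{\beta t})$, because $\beta>-\omega_Q$. Also $\|e^{Lt}\|\le e^{\omega t}$. For a suitable $C_1$, we obtain

$$\big|X(t)-(e^{\omega t}Y,0)\big|\le\delta(t)+C\int_0^te^{\omega(t-s)}|X(s)|^2\,ds.$$

Suppose that $|X|\le2b$ on $[0,t)$. Since $b(s)\le e^{-\beta(t-s)}b(t)$ and $2\beta>\omega$, the last term is at most $C_2b(t)^2$, which gives (8). If also $b(t)<1/C_2$, then (8) gives $|X(t)|<2b(t)$.

By right-continuity, the set of times with $|X|\ge2b$ is empty or has a first element. We have just shown that $b\ge1/C_2$ at such a first element. As $b$ is increasing, the supposition holds whenever $b(t)<1/C_2$. ∎

**Proof of Theorem 2.** Set $\mu=d|Y|^2$. We need two facts:

$$\mathbb E\,\varepsilon^2\le C/d,\qquad \mu\text{ has the limit law stated in Theorem 2.}\tag{9}$$

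For the ODE they are immediate, since $N\equiv X(0)$ and $Y=m(0)$. For SGD they are proved in Appendix B. In both cases $\varepsilon\ge|X(0)|>0$ almost surely.

Let $\rho(t)=|Y|e^{\omega t}$ and $\rho_T=\sqrt{T(p+1)/2}$, and define $t_1$ by $\rho(t_1)=2\rho_T$. By (9), $\sqrt d\,\varepsilon$ and $\log\mu$ are tight. Hence $t_1\to\infty$ in probability, and

$$\delta(t_1)=C_1\varepsilon\,(2\rho_T/|Y|)^{\beta/\omega}=O_{\mathbb P}\big(d^{-(1-\beta/\omega)/2}\big).$$

So with probability tending to one, $\delta(t_1)\le T$, $|X(0)|\le T$ and $\rho(0)\le\rho_T/2$. We work on this event.

On $[0,t_1]$ we have $b=O(\sqrt T)$. For $T_0$ small, Lemma 3 gives $X(t)=(e^{\omega t}Y,0)+O(T)$ on this interval. By (2),

$$R(X(t))-(1-T)R(X(0))=\frac2p\big(\rho_T^2-\rho(t)^2\big)+O(T^{3/2}),\qquad 0\le t\le t_1 .$$

For a large constant $C$, this is positive as long as $\rho^2\le(1-C\sqrt T)\rho_T^2$, and negative when $\rho^2=(1+C\sqrt T)\rho_T^2$. Both levels are reached within $[0,t_1]$ if $C\sqrt{T_0}\le\frac12$. Thus

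$$\frac\mu d\,e^{2\omega t_{\rm ext}}=\frac{T(p+1)}2\big(1+O(\sqrt T)\big),$$

and taking logarithms gives (7). ∎

## Appendix B. The accumulated SGD noise

We prove (9) for SGD. Let $\xi^\nu$ be the martingale difference of Lemma 2 for the step $X^\nu\mapsto X^{\nu+1}$, and let $\mathbb E_\nu$ denote expectation given the past of that step. Summing the steps gives

$$N(t)=X^0+\sum_{(\nu+1)h\le t}\xi^\nu+O\big(h(1+t)\big),\qquad Y=m(0)+\sum_{\nu\ge0}e^{-\omega h(\nu+1)}\xi_m^\nu+O(h).\tag{10}$$

**Size —** We have $\mathbb E|X^0|^2\le C/d$ and $\mathbb E|\xi^\nu|^2\le Ch^2$. Doob's $L^2$ inequality gives $\mathbb E\sup_{t\le k}|N(t)|^2\le Ck^2/d$ for every integer $k\ge1$. Hence

$$\mathbb E\,\varepsilon^2\le\sum_{k\ge1}e^{-2\beta(k-1)}\,\frac{Ck^2}d\le\frac{C'}d.$$

Since $|F(X)|\le C|X|$, Grönwall's inequality also gives $\mathbb E|X(t)|\to0$ for each fixed $t$.

**Covariance —** By (4), the $j$-th coordinate of $\xi_m$ equals $-2h\mathcal E\lambda_0\lambda_j$, up to an error of conditional $L^2$ norm $O(h|X|+h^2)$. The Gaussian moment $\mathbb E[\mathcal E^2\lambda_0^2\lambda_j\lambda_l]$ is a polynomial in $X$, so up to $O(|X|)$ we may evaluate it at $X=0$. There the $\lambda_a$ are independent, and the moment vanishes for $j\ne l$ by symmetry.

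For $j=l$, weighting by $\lambda_0^2\lambda_j^2$ turns $\lambda_0^2$ and $\sum_{i=1}^p\lambda_i^2$ into independent $\chi_3^2$ and $\chi^2_{p+2}$ variables. Then $\mathcal E$ has mean $2/p-2$ and variance $2(p+2)/p^2+6+\Delta$, so its second moment is $K_p+8-8/p$. Therefore

$$\mathbb E_\nu\big[\xi^\nu_m\xi_m^{\nu\top}\big]=h^2\big(\sigma^2I_p+O(|X^\nu|+h)\big),\qquad\sigma^2=4\Big(K_p+8-\frac8p\Big).$$

**Gaussian limit —** We use the usual telescoping proof of the martingale central limit theorem. Fix $\theta\in\mathbb R^p$ and put

$$\alpha_\nu=\sqrt d\,e^{-\omega h(\nu+1)}\,\theta^\top\xi_m^\nu,\qquad v_\nu=dh^2\sigma^2|\theta|^2e^{-2\omega h(\nu+1)}.$$

Since $dh=\eta$, we have $\sum_\nu v_\nu\to\eta\sigma^2|\theta|^2/(2\omega)=\kappa|\theta|^2$. Taylor's formula, the covariance estimate and the third-moment bound of Lemma 2 give

$$\big|\mathbb E_\nu e^{i\alpha_\nu}-e^{-v_\nu/2}\big|\le C_\theta\,h\,e^{-2\omega h\nu}\big(|X^\nu|+\sqrt h\big).$$

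Define

$$\varphi_n=\mathbb E\exp\Big(i\sqrt d\,\theta^\top m(0)+i\sum_{\nu<n}\alpha_\nu-\frac12\sum_{\nu\ge n}v_\nu\Big).$$

Then $|\varphi_{n+1}-\varphi_n|\le\mathbb E\big|\mathbb E_ne^{i\alpha_n}-e^{-v_n/2}\big|$. Summing over $n$,

$$|\varphi_\infty-\varphi_0|\le C_\theta\int_0^\infty e^{-2\omega t}\big(\mathbb E|X(t)|+\sqrt h\big)\,dt.$$

The right side tends to zero by dominated convergence, since $X$ is bounded. We have $\varphi_0\to e^{-(1+\kappa)|\theta|^2/2}$, and (10) gives $\varphi_\infty=\mathbb E\,e^{i\sqrt d\,\theta^\top Y}+o(1)$. So $\sqrt d\,Y$ converges in law to $\mathcal N(0,(1+\kappa)I_p)$, which proves (9). ∎

## Appendix C. Averaging the exit time

We prove the last consequence listed after Theorem 2. Here $T\le T_0$ is fixed, and $\kappa$ is read as $0$ for the ODE. Put $\Lambda_d=\log(T(p+1)d/2)$ and $V_d=2\omega t_{\rm lin}-\Lambda_d$. By (6), $V_d$ converges in law to $-\log\chi_p^2$.

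The right side of (6) is at most $Cd$, and it is at least $Td$ when $\tau_0\le Td$. Since also $\mu_0\le pd$,

$$|V_d|\le C_T+|\log\mu_0|+\mathbf 1_{\{\tau_0>Td\}}\log d .$$

The last term is bounded in $L^2$ by Markov's inequality. So is $\log\mu_0$, because $\mathbb E\mu_0=p$ and the density of $\sqrt d\,m_1(0)$ is bounded uniformly in $d$. Thus $V_d$ is uniformly integrable, and

$$2\omega\,t^{\rm qnc}=\Lambda_d-\mathbb E\log\chi_p^2+o(1).$$

Let $G_d$ be the event that (7) holds and $|\log\mu|\le B_d$. The limit law of $\log\mu$ is continuous and integrable. So if $B_d\to\infty$ slowly enough, then $\mathbb P(G_d)\to1$ and $\mathbb E[\log\mu\mid G_d]\to\log(1+\kappa)+\mathbb E\log\chi_p^2$. Averaging (7) over $G_d$ gives, for all large $d$,

$$\mathbb E[t_{\rm ext}\mid G_d]=t^{\rm qnc}-\frac{\log(1+\kappa)}{2\omega}+O(\sqrt T).\qquad∎$$
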